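# The smallest dead zone of a convex program for inverse kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse kinematics of a serial arm with unrestricted planar or spherical joints can be relaxed to a convex program, by replacing the links with strings and minimizing a potential energy. The relaxation fails at the targets for which a string remains slack. We ask how small this dead zone can be when the energy is chosen independently of the target. If the energy is a sum of convex functions of single joints and single links, the dead zone has at least the total volume of the balls whose radii are the link lengths. A generic gravity field attains this bound. For $n$ unit links in an obstacle-free space of dimension $d\ge2$, we show that volume is asymptotically the only obstruction. Given a connected open set $\Omega$ with more volume than the unit ball, suitable convex potentials confine the dead zone to $n^{1/d}\Omega$ for all large $n$. Hence the least radius of a ball containing the dead zone is $(1+o(1))n^{1/d}$, whereas every gravity field needs radius at least $n/\sqrt3$.

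*Keywords:* inverse kinematics; convex relaxation; exactness; volume-preserving maps.

## 1. Introduction and Motivation

The inverse kinematics problem asks for a configuration of a manipulator that places its end-effector at a given target. Blanchini, Fenu, Giordano and Pellegrino [1] treat the arm as a rope. They relax the link lengths to inequalities and minimize the energy of a fictitious gravity field, which may differ from joint to joint. The result is a configuration of the rigid arm precisely when all the strings are taut.

The available guarantees are sufficient conditions, of two kinds. The first kind concerns hanging chains. Under a common gravity, all strings are taut if the horizontal distance to the target exceeds the longest link. Closer targets can be handled by target-dependent forces, under a restriction on the lengths [1]. A similar span condition gives an exact convex formulation for a chain with level supports and arbitrary masses [2]. The second kind concerns semidefinite relaxations. That of [3] is tight when a reference posture is close to a nondegenerate solution, and the set of targets served by a fixed reference is explored there numerically. The set of objectives that are exact for fixed constraints is studied in [4].

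It is also known that topology can forbid a continuous inverse on the whole workspace [5]. This does not indicate how much of the workspace must be given up.

Here we fix the energy in the relaxation of [1] and let the target vary. We call the set of failures the *dead zone*, and we minimize it over the energy. For link lengths $r_i$ in $\mathbb R^d$, with $\omega$ the volume of the unit ball, the results are the following.

- Under generic gravity the dead zone consists of disjoint balls of radii $r_i$. Under any gravity, a ball containing it has radius at least $1/\sqrt3$ times the length of the arm (Proposition 1).
- No sum of convex joint potentials and convex link potentials has a dead zone of volume below $\omega\sum_i r_i^d$. Thus gravity is optimal in volume (Theorem 1).
- For sufficiently many equal links and no obstacles, the dead zone can be confined to any prescribed connected shape whose volume exceeds this bound by a fixed factor. The shape can be placed at any fixed relative position inside the workspace (Theorem 2).

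The computation for gravity is an instance of Fermat–Weber duality [6]. The lower bound combines a Riccati recursion with the use of gradient maps in Brunn–Minkowski theory [7]. The construction uses Moser's theorem [8] and Andersén's decomposition of divergence-free fields into shears [9].

Section 2 formulates the problem and determines the least volume. Section 3 shows how to shape the dead zone, and Section 4 discusses the scope of the results.

## 2. The dead zone: gravity and general convex potentials

### 2.1. Formulation

Let $d\ge2$, and let $B(c,\rho)$ denote an open ball in $\mathbb R^d$. The joints are $x_0=0,x_1,\dots,x_n$, the links are $u_i=x_i-x_{i-1}$, and $R=\sum_i r_i$. For a target $p$, consider

$$\min\ \sum_{i=1}^{n-1}F_i(x_i)+\sum_{i=1}^{n}G_i(u_i)\qquad\text{s.t.}\quad |u_i|\le r_i,\quad x_n=p. \tag{1}$$

The potentials $F_i,G_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper, convex, lower semicontinuous and independent of $p$. They can represent gravity, attraction to a preferred posture, or convex walls. Link $i$ is **slack** if $|u_i|<r_i$.

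The **dead zone** $D$ is the set of $p\in B(0,R)$ for which some minimizer has a slack link, or the optimal value is infinite. Elsewhere in $B(0,R)$ the minimizer is unique, by strict convexity of balls, and solves the rigid problem. When $|p|=R$, the only feasible configuration is taut.

The set $D$ is Borel. Indeed, optimal values are lower semicontinuous in $p$, and $p\in D$ means that shortening some link by some rational factor leaves the value unchanged.

### 2.2. The case of gravity

Let $F_i(x)=\langle g_i,x\rangle$ and $G_i=0$. The cost equals $\sum_j\langle f_j,u_j\rangle$, where $f_j=\sum_{i=j}^{n-1}g_i$. The $f_j$ are arbitrary up to a common translation, which does not affect the minimizers.

**Proposition 1.** *If the $f_j$ are distinct, $D$ is the disjoint union of the balls $B(c_i,r_i)$, where*

$$c_i=\sum_{j\ne i}r_j\frac{f_i-f_j}{|f_i-f_j|}.$$

*For arbitrary $f_j$, every ball containing $D$ has radius at least $R/\sqrt3$.*

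**Proof.** For $|p|<R$, Slater's condition holds. A feasible configuration is therefore optimal if and only if, for some $\lambda$, we have $u_j=r_j(\lambda-f_j)/|\lambda-f_j|$ whenever $\lambda\ne f_j$.

Suppose the $f_j$ are distinct. If link $i$ is slack, then $\lambda=f_i$ and $p=c_i+u_i\in B(c_i,r_i)$. Conversely, for $p$ in this ball, the multiplier $f_i$ certifies a unique minimizer, in which only link $i$ is slack. This also proves disjointness.

We have $\sum_i r_ic_i=0$. The cosines of the angles of a possibly degenerate triangle add up to at least $1$, so

$$\sum_i r_i|c_i|^2\ge\sum_{i\ne j}r_ir_j^2+2\sum_{i<j<k}r_ir_jr_k=\frac13\Big(R^3-\sum_i r_i^3\Big).$$

If $D\subset B(c,\rho)$, it follows that $R\rho^2\ge\sum_i r_i(|c_i-c|^2+r_i^2)\ge R^3/3$.

If some $f_j$ coincide, merge the corresponding links. A minimizer of the merged problem splits proportionally into a minimizer of the original one. The merged dead zone thus lies in $D$, and the bound persists. ■

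For example, a planar arm with seven equal links loses exactly one seventh of its workspace under every generic gravity field.

### 2.3. Optimality of gravity

As the target explores the workspace, each link explores its own ball. We show that the target sweeps at least as much volume as all the links together. We begin with a smooth version of (1).

**Lemma 1.** *Let $F_i$ and $\tilde G_i$ be smooth and convex on $\mathbb R^d$, and let $G_i(u)=\tilde G_i(u)-\varepsilon\sqrt{r_i^2-|u|^2}$ for $|u|\le r_i$, with $\varepsilon>0$. For $0<t<1$, there is an open set of targets, of volume at least $\omega t^d\sum_i r_i^d$, at which the minimizer has $|u_i|<tr_i$ for some $i$.*

**Proof.** The map $\nabla G_i:B(0,r_i)\to\mathbb R^d$ is a diffeomorphism, since the Hessian is positive definite and the radial derivative tends to infinity at the boundary. Given $\lambda\in\mathbb R^d$, set $\lambda_1=\lambda$ and

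$$u_i=(\nabla G_i)^{-1}(\lambda_i),\qquad x_i=x_{i-1}+u_i,\qquad \lambda_{i+1}=\lambda_i+\nabla F_i(x_i).$$

These are the stationarity equations, so they give the unique minimizer for the target $x_n(\lambda)$. Since $\lambda=\nabla G_1(u_1)$, the map $\lambda\mapsto x_n$ is injective.

Each $\lambda_i-\lambda$ is a bounded continuous function of $\lambda$. By Brouwer's theorem, $\lambda\mapsto\lambda_i$ is onto $\mathbb R^d$. Hence $\lambda\mapsto u_i$ is onto $B(0,r_i)$.

Denote Jacobian matrices with respect to $\lambda$ by primes. Then $u_i'=\Gamma_i\lambda_i'$ with $\Gamma_i\succ0$. We claim that $\lambda_i'$ is invertible and that $x_{i-1}'=\Pi_{i-1}\lambda_i'$ for a symmetric $\Pi_{i-1}\succeq0$. This holds for $i=1$, with $\Pi_0=0$. If it holds for $i$, then

$$x_i'=(\Pi_{i-1}+\Gamma_i)\lambda_i',\qquad \lambda_{i+1}'=\big[(\Pi_{i-1}+\Gamma_i)^{-1}+\nabla^2F_i\big]x_i'.$$

The bracket is positive definite, and its inverse is the required $\Pi_i$.

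The determinant is superadditive on positive semidefinite matrices. Therefore $|\det x_i'|\ge|\det x_{i-1}'|+|\det u_i'|$. Let $\Lambda$ be the open set of $\lambda$ for which some $|u_i|<tr_i$. Then $x_n(\Lambda)$ is open, and

$$\operatorname{vol}x_n(\Lambda)=\int_\Lambda|\det x_n'|\ \ge\ \sum_i\int_\Lambda|\det u_i'|\ \ge\ \sum_i\operatorname{vol}u_i(\Lambda)\ \ge\ \omega t^d\sum_i r_i^d.\qquad■$$

**Theorem 1.** *For every problem of the form (1), $\operatorname{vol}D\ge\omega\sum_i r_i^d$. Gravity with distinct $f_j$ gives equality.*

**Proof.** Let $E$ be the cost. Replacing the potentials by their Moreau envelopes gives continuous convex costs $E_m$ that increase pointwise to $E$. Mollify each term and add the square-root terms of Lemma 1. This gives costs $\tilde E_m$ with $|\tilde E_m-E_m|\le1/m$ whenever all $|u_i|\le r_i$.

Fix $t<1$, and let $A_m\subset B(0,R)$ be the sets supplied by Lemma 1. The targets belonging to infinitely many $A_m$ have volume at least $\omega t^d\sum_i r_i^d$. For such a target, a subsequence of the minimizers $x^m$ converges to a feasible $x$ with some $|u_i|\le tr_i$. For every feasible $y$ and every $l$,

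$$E_l(x)=\lim E_l(x^m)\le\liminf\tilde E_m(x^m)\le\liminf\tilde E_m(y)=E(y).$$

Letting $l\to\infty$ shows that $x$ minimizes $E$, so the target is in $D$. Now let $t\to1$. The equality statement follows from Proposition 1. ■

**Remark 1.** Unreachable targets count as part of $D$. In the presence of walls, Theorem 1 should thus be read as the upper bound $\omega(R^d-\sum_i r_i^d)$ on the volume served.

**Remark 2.** The form of the cost matters. Take two unit links in $\mathbb C$ and the coupled cost $|u_2-e^{\mathrm i\beta}u_1|^2$, with $0<\beta<\pi$. The optimal $x_1$ is the projection of $p/(1+e^{\mathrm i\beta})$ onto the feasible lens, and it lies on the bisector of $0$ and $p$. Hence $D=B(0,2\cos(\beta/2))$, which can be arbitrarily small.

## 3. Shaping the dead zone

Nonlinear potentials cannot reduce the volume lost under gravity, but they can relocate it. In this section $r_i=1$ and $G_i=0$.

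**Theorem 2.** *Let $d\ge2$ and $|q|<1$, and let $\Omega\subset\mathbb R^d$ be connected and open, with $\operatorname{vol}\Omega>\omega$. For all sufficiently large $n$, there are finite convex potentials $F_1,\dots,F_{n-1}$ for the arm with $n$ unit links such that*

$$D\subset nq+n^{1/d}\Omega.$$

*Each $F_i$ is either linear, or the maximum of finitely many affine functions and a multiple of the distance to a point.*

In particular, the resulting problem is a second-order cone program.

We build the arm one link at a time. A dominant potential at the last joint pushes the existing dead zone one unit uphill, and creates a new unit ball around its own minimum. We use the pushes to pack the balls as they appear. Every push creates another ball, so the packing must keep pace with the production.

### 3.1. Adding one link

A compact set $K\subset B(0,k)$ is **attainable at step $k$** if every neighbourhood of $K$ contains the dead zone of the $k$-link arm, for some potentials of the form in Theorem 2.

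A **move** for $K$ consists of a point $z$ and an ordered list of affine functions $h_1,\dots,h_s$ with the following properties.

- Their gradients $\nu_j$, called normals, are unit vectors in a common open hemisphere.
- We have $h_j(z)<0$ for all $j$, and $\max_jh_j>0$ on $K$.

Call $j$ *active* at $y$ if $h_j(y)\ge0$ and $h_l(y)\le0$ for all $l>j$. Let $\mathcal N(y)$ be the set of unit vectors that are nonnegative combinations of the active normals. Away from the hyperplanes, it consists of the normal of the last half-space containing $y$. The result of the move is the compact set

$$K^+=\overline{B(z,1)}\cup\{y+\nu:\ y\in K,\ \nu\in\mathcal N(y)\}.$$

**Lemma 2.** *If $K$ is attainable at step $k$ and $|z|<k$, then $K^+$ is attainable at step $k+1$.*

**Proof.** Fix a neighbourhood $U$ of $K^+$. Call $j$ *$\delta$-active* at $y$ if $h_j(y)\ge0$ and $h_l(y)\le\delta$ for all $l>j$. Let $K_\delta$ be the closed $\delta$-neighbourhood of $K$. By compactness, we can choose $\delta>0$ so that:

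- $K_\delta\subset B(0,k)$, and $\max_jh_j>\delta$ on $K_\delta$;
- $B(z,1+\delta)\subset U$;
- $B(y+\nu,\delta)\subset U$ whenever $y\in K_\delta$ and the unit vector $\nu$ is a nonnegative combination of normals $\delta$-active at $y$.

Choose $F_1,\dots,F_{k-1}$ with dead zone in $K_\delta$. Their optimal value $W$ is a bounded convex function on $\overline{B(0,k)}$, so its subgradients are bounded on $K_\delta$. Put

$$H(y)=\max\{|y-z|,\ M_1h_1(y),\dots,M_sh_s(y)\}.$$

Choose the $M_l\ge1$ in turn, so that $M_l\delta$ exceeds all the preceding terms on $\overline{B(0,k)}$. On $K_\delta$, only $\delta$-active affine terms can attain the maximum. The subgradients of $H$ there are bounded away from zero, by the hemisphere condition. Also $H(z)=0$.

Set $F_k=MH$, with $M$ large. Consider a minimizer for $k+1$ links and target $p$ that has a slack link. The point $y=x_k$ minimizes $W+MH$ subject to $|p-y|\le1$.

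If the last link is slack, $y$ is an unconstrained minimizer. Then $M|y-z|\le W(z)-W(y)$, so $p\in B(z,1+\delta)$ for large $M$.

Otherwise an earlier link is slack, so $y\in K_\delta$. Optimality gives $w+Mg=t(p-y)$ with $w\in\partial W(y)$, $g\in\partial H(y)$ and $t\ge0$. For large $M$, uniformly in $y$, the unit vector $p-y$ is within $\delta$ of $g/|g|$. In both cases $p\in U$. ■

### 3.2. Handling several pieces at once

Fix a unit vector $a$ and an angle $\alpha>0$ with $\cos\alpha>0.9$. All normals will lie in the set $\mathcal C$ of unit vectors making an angle less than $\alpha$ with $a$. Put $v=\cos(\alpha/2)\,a$.

Every $w$ near $2v$ is the sum of the two vectors $w/2\pm\sqrt{1-|w|^2/4}\;b$ of $\mathcal C$, where $b\perp w$ is a unit vector. We can therefore fix an odd integer $P$ so large that $|v|+1/P<1$, and that every vector within distance $3$ of $(P-1)v$ is a sum of $P-1$ vectors of $\mathcal C$.

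A **round** consists of $P$ moves. We measure positions in a frame that advances by $v$ at each move. Its axis is the line through its origin in direction $a$.

Suppose a piece of $K$ undergoes an arbitrary first move, followed by $P-1$ translations. Given $e\in\mathcal C$ and $|w|\le1$, the translations can be chosen to add up to $Pv+w-e$. In the frame, the effect of the round is

$$y\mapsto y+(\nu-e)+w,\qquad \nu\in\mathcal N(y). \tag{2}$$

In particular, a piece can rest, or travel at any speed up to one per round.

A **cell** is a ball of radius at least $10P$ centred on the axis. Two cells are **apart** if the distance between their centres is at least $5/4$ times the sum of their radii.

**Observation 1.** *Suppose that, at the start of a round, the pieces of $K$ lie in cells that are pairwise apart. Suppose also that the new balls are supplied by the rearmost piece and stay within distance $P$ of its cell. Then each piece can be handled independently during the round.*

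Indeed, keep the cells fixed during the round. The piece in $B(c,\rho)$ stays in $B(c,\rho+P)$. We may thus take each of its half-spaces, with normal $\nu$, inside $\{\langle\nu,y-c\rangle\ge-\rho-P\}$. A point within distance $P$ of a cell $B(c',\rho')$ behind it satisfies

$$\langle\nu,y-c\rangle\le-0.9\,|c-c'|+\rho'+P<-\rho-P.$$

Concatenate the lists from rear to front. On each piece, the later lists are negative, and the earlier lists are overridden by its own.

### 3.3. Three operations

The first operation, called a **source**, supplies the points $z$.

**Lemma 3.** *Let $v'=v$ or $v'=v+a/P$. Starting from the empty set, $T$ moves can produce $T$ disjoint closed unit balls that always stay within $O(T^{2/3})$ of a point advancing by $v'$ per move.*

**Proof.** Write $v'=ca$. Fix a unit vector $b\perp a$ and $\delta>0$ with $[c-\delta,c+\delta]\subset(\cos\alpha,1)$. Let $J=\lceil T^{1/3}\rceil$, and consider the $4J$ directions

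$$\gamma a\pm\sqrt{1-\gamma^2}\,b,\qquad \gamma=c\pm i\delta/J,\quad i=1,\dots,J.$$

Their mutual distances are at least a constant times $1/J$. The four directions with a given $i$ add up to $4v'$.

For $t=1,\dots,J^2$, put $s_t=CJ^2+4t$ and run through the directions, four at a time. Stop after $T$ moves. The move with direction $e$ translates all existing balls by $e$. In coordinates that follow these translations, it places the new centre at $-s_te$.

For large $C$, every earlier centre $c'$ satisfies $\langle e,c'+s_te\rangle\ge4$. For smaller $t$ this follows from $s_t-s_{t-1}=4$, and for the same $t$ it follows from $s_t|e-e'|^2/2\ge4$. The balls are thus disjoint. Just before the move, $z$ has coordinates $-s_te+e$, so the single function $h(y)=\langle e,y-z\rangle-1$ defines a valid move. Finally, $s_t=O(T^{2/3})$, and the accumulated translation stays within $O(1)$ of uniform motion. ■

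In the frame, a source either rests or advances by $a$ per round. The other two operations act on pieces ahead of a source.

For the second operation we need Moser's theorem [8], in its compactly supported form (see also [10]). Let $\mu,\sigma$ be smooth positive densities on a connected open set $O$, whose difference has compact support and zero integral. Then $g^*\mu=\sigma$ for a diffeomorphism $g$ joined to the identity by an isotopy compactly supported in $O$. For differences supported in a fixed compact set, $g$ can be chosen smoothly in parameters, with $g=\mathrm{id}$ when $\mu=\sigma$.

**Lemma 4 (reshaping).** *Let $K$ be compact with connected complement, and let $Q$ be connected and open. Assume $\operatorname{vol}K<\operatorname{vol}Q$ and $K\cup\overline Q\subset B=B(0,A)$. There is a neighbourhood $U$ of $K$ such that, for every $L\ge1$, $O(L)$ rounds carry $LU$ into $LQ$ within $B(0,2AL)$. The implied constant may depend on $K$, $Q$ and $A$.*

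**Proof.** *A volume-preserving deformation.* Contracting towards a point of $Q$ gives an isotopy, compactly supported in $B$, whose endpoint $\psi$ maps $K$ into $Q$. Put $V=\psi^{-1}(Q)$ and $\mu=\psi^*dy$. Since $\int_V\mu>\operatorname{vol}K$, there is a smooth positive density $\sigma$ that equals $dy$ near $K$, equals $\mu$ outside a compact subset of $V$, and satisfies $\int_V\sigma=\int_V\mu$.

Moser's theorem gives $g_1^*\mu=\sigma$ with $g_1$ supported in $V$. It also gives $g_2^*\sigma=dy$ with $g_2$ supported in the connected set $B\setminus K$. Thus $\psi\circ g_1\circ g_2$ preserves volume and maps $K$ into $Q$. By the version with parameters, its isotopy from the identity can be corrected to preserve volume at all times. This isotopy is the flow of a divergence-free field supported in $B$, and it carries a compact neighbourhood $U\subset B$ of $K$ into $Q$.

*Reduction to shears.* By the Poincaré lemma, a divergence-free field is a finite sum of fields $Z\nabla\Phi$, with $Z$ a constant skew-symmetric matrix. Approximate each $\Phi$ in $C^1$ by a polynomial on $\overline{B(0,2A)}$. Since $\mathcal C$ is open in the sphere, the powers $\langle e,y\rangle^k$ with $e\in\mathcal C$ span all polynomials. Moreover,

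$$Z\nabla\langle e,y\rangle^k=k\langle e,y\rangle^{k-1}Ze,\qquad Ze\perp e.$$

The field is therefore uniformly approximated by fields that are piecewise constant in time and are finite sums of shears

$$Y(y)=\chi(\langle e,y\rangle)\,b,\qquad e\in\mathcal C,\quad b\perp e,$$

with $\chi$ a polynomial. By Gronwall's inequality, we can fix an approximation whose flow carries $U$ into $Q$ within $B(0,3A/2)$.

*Realization by rounds.* Let $\tau>0$ be small, and let $s_j$ be an increasing grid of $[-3AL,3AL]$ with mesh at most $\tau L$. For a shear $Y$, use the normalized versions of

$$h_j(y)=\langle e+\tau\chi(s_j/L)\,b,\ y\rangle-s_j.$$

Their normals lie in $\mathcal C$. For $|y|\le2AL$ we have $h_1(y)>0$, and every active index satisfies $s_j=\langle e,y\rangle+O(\tau L)$. Hence (2), with $w=0$, reads

$$y\mapsto y+\tau Y(y/L)+O(\tau^2).$$

In the variable $y/L$, this is an Euler step of length $\tau/L$ with error $O(\tau^2/L)$. Cycling through the shears for $O(L/\tau)$ rounds reproduces the approximating flow with error $O(\tau)$, uniformly in $L\ge1$. A sufficiently small fixed $\tau$ proves the lemma. ■

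Reshaping wastes a fixed fraction of volume, so we can afford it only a bounded number of times on each ball. The third operation has a relative loss that decays with size. Fix linearly independent $e_1,\dots,e_d\in\mathcal C\setminus\{a\}$. A **box** with half-sides $s_1,\dots,s_d$ is a translate of $\{y:|\langle e_l,y\rangle|\le s_l\text{ for all }l\}$.

**Lemma 5 (docking).** *Consider two translates of a box of circumradius less than $\ell$, where $\ell\ge1$, whose centres differ by $3\ell a$. Put $g=\ell^{2/3}$ and fix $i$. In $O(\ell^{4/3})$ rounds, with displacements $O(\ell)$, they can be brought into one box with half-sides $2s_i+2g$ and $s_l+2g$ for $l\ne i$.*

**Proof.** Suppose the boxes are strictly separated by a hyperplane with normal $e\in\{a,e_i\}$, and let $w\perp e$ with $|w|\le C\ell$, where $C$ is a large constant. Put $M=\lceil C^2\ell^{4/3}\rceil$ and

$$\nu=\sqrt{1-|w|^2/M^2}\;e+w/M\in\mathcal C.$$

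List first a half-space with normal $\nu$ containing both boxes, and then the separating half-space. By (2), $M$ such rounds leave the front box at rest. They displace the rear box by $w-\beta e$, with $0\le\beta\le|w|^2/M\le g$, so the separation persists.

Let $\Delta$ be the front centre minus the rear centre. First slide with $e=a$, choosing $w$ so that $\langle e_i,\Delta-w\rangle=2s_i+g$. This is possible with $|w|=O(\ell)$, since $e_i$ is not parallel to $a$. Afterwards $\langle e_i,\Delta\rangle\in[2s_i+g,\,2s_i+2g]$, so $e_i$ separates the boxes.

Next slide with $e=e_i$, choosing $\langle e_l,w\rangle=\langle e_l,\Delta\rangle$ for $l\ne i$. Afterwards $|\langle e_l,\Delta\rangle|\le g$ for $l\ne i$, and $0<\langle e_i,\Delta\rangle\le2s_i+3g$. The stated box, centred at the midpoint, contains both. ■

### 3.4. Hierarchical packing

The three operations combine into a production line. Small batches are reshaped into boxes, and equal boxes are then docked in pairs.

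**Lemma 6.** *Fix $\varepsilon>0$. For large $N$, the balls created in $N$ rounds can be packed into a box of volume at most $(1+\varepsilon)\omega PN$. This takes $O(N^{4/(3d)})$ additional rounds, during which a separate source behind the line supplies the points $z$. All cells of the line lie within $O(N^{1/d})$ of the origin of the frame.*

**Proof.** Let $m_0$ be a large constant. Choose integers $J,m$ with $m_0\le m<2m_0$ and $2^Jm\le N<2^J(m+1)$. Split the $N$ rounds into $2^J$ batches of $m$ or $m+1$ rounds. Until the last paragraph, implied constants do not depend on $m_0$.

*Batches.* Each batch is made by a source that starts at the origin and advances at unit speed. Once complete, the batch continues at that speed. While it travels, Lemma 4 with $L=1$ reshapes it into a box $Q_0$ with equal half-sides and volume $\omega P(m+2)$. There are finitely many types of batch, so this takes at most $T_0$ rounds, with $T_0$ independent of $N$. The cells involved have radius $O(m^{2/3})$ and spacing at least $m$. They are apart if $m_0$ is large.

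*Volumes.* Put $\ell_j=C_1(2^jm)^{1/d}$. Obtain $Q_{j+1}$ by docking two copies of $Q_j$, with $\ell=\ell_j$ and with $i$ running cyclically through $1,\dots,d$. If the gaps $g$ were zero, all half-sides of $Q_j$ would be comparable to $(2^jm)^{1/d}$. Choose $C_1$ so that $\ell_j$ is at least twice the circumradius of this ideal box. The gaps increase the half-sides by a relative amount

$$O\Big(\sum_j\ell_j^{-1/3}\Big)=O\big(m^{-1/(3d)}\big).$$

For large $m_0$, Lemma 5 therefore applies at every level, and $\operatorname{vol}Q_J\le(1+\varepsilon)\omega PN$.

*Schedule.* A copy of $Q_j$ occupies a cell of radius $\ell_j$. A docking of two copies fits in a cell of radius $\rho_j=C_2\ell_j$, with $C_2\ge3$. Place stations on the axis at

$$X_0=T_0+2m+1,\qquad X_{j+1}=X_j+10\rho_j.$$

Copies of $Q_j$ travel to station $j$ at unit speed. The first of each pair stops at $X_j+3\ell_j$, and the second at $X_j$. They are docked and recentred at $X_j$, in a time depending only on $j$. The result leaves for the next station, and $Q_J$ stops at $X_J$.

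*Separation.* Say that a cell has level $j$ if it is at station $j$ or travelling to it. For level $0$, count only the last $m/2$ units of the journey. Arrivals at $X_j$ are at least $2^jm$ rounds apart. Docking and onward travel take $O((2^jm)^{2/3})<2^jm/10$ rounds. Consequently, two simultaneous cells of level $j$ form a pair, and no cell has level $j$ while a box travels from station $j$ to station $j+1$.

The centres of a pair are at distance at least $3\ell_j$, so their cells are apart. Cells of levels $j-1$ and $j$ are at distance at least $9\rho_{j-1}$. Cells of levels $i\le j-2$ and $j$ are at distance at least $9\rho_{j-2}$. In both cases they are apart, because $\rho_{j+1}\le\sqrt2\rho_j$. The remaining batches have radius $O(m^{2/3})$ and lie at least $m/2$ behind both $X_0$ and all these cells. Since $\rho_1=O(m^{1/d})$ and $X_{j-1}-X_0\ge5\rho_j$ for $j\ge2$, they too are apart from them. Observation 1 thus applies throughout.

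Finally, $X_J=O(N^{1/d})$. After the last batch, completion takes $O(1)+O(\sum_{j\le J}\ell_j^{4/3})=O(N^{4/(3d)})$ rounds. ■

### 3.5. Proof of Theorem 2

We run the line twice, in opposite directions, to control its drift. We then reshape the output.

*Constants.* Write $q=|q|a$, with $a$ a unit vector. Choose a bounded connected open set $Q$ and $\varepsilon>0$ with $\overline Q\subset\Omega$ and $\operatorname{vol}Q>(1+\varepsilon)\omega$. Since $\Omega$ is open, it contains a point $y_0$ with $\langle a,y_0\rangle>\max_{\overline Q}\langle a,\cdot\rangle$. Take $\alpha$ so small that $|v|>|q|$ and, for some $c>0$,

$$\langle\nu,y-y_0\rangle\ge c\qquad\text{for all }y\in Q,\ \nu\in-\mathcal C. \tag{3}$$

Put $L=n^{1/d}$ and $T=\lceil L^{7/5}\rceil$, so that $L^{4/3}=o(T)$ and $T=o(n)$. A source working for $T$ rounds fits in a cell of radius $\rho=CT^{2/3}=o(L)$.

*Start.* Choose $k_0\in[100\rho,100\rho+P]$ with $k_0\equiv n\pmod P$. On the first $k_0$ links, use gravity with the $f_j$ at the vertices of a regular polygon. In Proposition 1 we get $|c_i|=\cot(\pi/(2k_0))\le2k_0/\pi$. So the closed ball of radius $0.65k_0$ about the base is attainable at step $k_0$.

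Keep this set at rest in the frame, in a cell of radius $2k_0/3$. Run a resting source at $-0.9k_0a$ for $T$ rounds. The two cells are apart, and $|z|<k$ at each step $k$. The resulting set has diameter $o(L)$.

At every later step $k$, the construction stays within $|v|(k-k_0)+O(L)$ of the base. Since $k-k_0\ge PT$ and $L=o(T)$, the condition $|z|<k$ of Lemma 2 continues to hold.

*First run.* Move the origin of the frame back by a sufficiently large multiple of $L$, and keep the existing set at rest in front. Run the line of Lemma 6 for $N_1$ rounds. Then run a resting source, at distance $O(L)$ behind the line, for $T$ rounds. This allows the line to finish. In absolute coordinates, the whole set now lies within $O(L)$ of $\kappa=P(N_1+2T)v$.

*Second run.* Repeat the first run with $N_2$ in place of $N_1$, and with $-a,-v,-\mathcal C$ in place of $a,v,\mathcal C$. Let $S$ be the initial absolute position of the point of the new frame where the resting source will work. We may take any

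$$S=\kappa+C'La+Ly_0+O(1),$$

with $C'$ a large constant. The earlier output then fits in a cell ahead of the new line, apart from its cells and at distance at least $L$ from them.

Choose the integers $N_1,N_2$ so that

$$k_0+P(N_1+N_2+3T)=n,\qquad P(N_1-N_2+T)|v|+C'L=n|q|+O(1).$$

Both are of order $n$, because $|q|<|v|$. We can now take $S=nq+Ly_0+P(N_2+T)v$. At step $n$, the last source is then centred at $nq+Ly_0$.

*Final reshaping.* The second line finishes during the first half of the last $T$ rounds. Take the last source as origin. The other pieces lie within distance $O(L)$. They are contained in two sets of diameter $o(L)$ and two boxes. The boxes are at distance at least $L$ from each other, and their total volume is at most $(1+\varepsilon)\omega L^d$.

It suffices to show that every sequence of values of $n$ tending to infinity has a subsequence along which the theorem holds. We may therefore assume that these four sets, divided by $L$, converge in Hausdorff distance. The limit $K_\infty$ is a union of two disjoint boxes and two points. Its complement is connected, and its volume is less than $\operatorname{vol}Q$.

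Translate the four sets forward together by a large multiple of $L$, so that they can be handled in one cell apart from the source. Apply Lemma 4 to $K_\infty$ and $Q-y_0$, and translate the result back. During the return the cells need not be apart. However, only translations are used, and (3) provides the separating half-spaces, since $cL>\rho+2P$ for large $n$.

These operations take $O(L)=o(T)$ rounds. The result then rests until step $n$, again by (3). By Lemma 2, we have obtained a compact set attainable at step $n$ and contained in

$$(nq+LQ)\ \cup\ B(nq+Ly_0,\rho)\ \subset\ nq+L\Omega.$$

The set on the right is open, so it contains the dead zone for suitable potentials. ■

**Corollary 1.** *Fix $d\ge2$ and consider $n$ unit links. The infimum, over all problems (1), of the radius of a ball about the base containing $D$ is $(1+o(1))\,n^{1/d}$. Over gravity fields, it is at least $n/\sqrt3$.*

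**Proof.** Theorem 1 gives the lower bound $n^{1/d}$. Theorem 2, with $q=0$ and $\Omega=B(0,1+\varepsilon)$, gives the upper bound. The last claim is Proposition 1. ■

## 4. Concluding discussion

Among the energies (1), gravity already minimizes the volume of the dead zone. What nonlinear potentials add is control over its location. For a planar arm with many unit links, one fixed cone program solves every target from distance $(1+o(1))\sqrt n$ out to the full reach $n$. No fixed gravity field does so from a distance below $n/\sqrt3$.

Theorem 1 holds for all lengths and every number of links. Theorem 2 is an asymptotic existence result for equal links without obstacles. Each of its potentials dominates the preceding ones, and we have not bounded their weights, so the construction is not a numerical design. Neither theorem covers costs or joint limits that couple adjacent links, or semidefinite relaxations. It remains open how small a radius can be achieved with weights of moderate size.
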